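# Distortion Two Is Optimal for Influence Networks Learned from Possible-Influencer Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurate an influence network, sparse or not, can be when it is learned from the information used by the SPINE framework with an infinite delay threshold. That information says which parents acted before each active node, and which parents of each inactive node acted. We assume that traces follow the independent cascade model, with unknown delays that are independent of which arcs succeed. We measure accuracy at a node by the *distortion* of its predicted activation probabilities, which equals 1 exactly when they are correct.

We show that no method using only this information can guarantee distortion below 2, even with unlimited traces, arcs and time. The bound is exact. The unpruned maximum-likelihood fit is inconsistent, yet in the limit of a long log it has distortion at most 2 at every node of every network.

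Pruning that fit while keeping its probabilities, as SPINE does, can make the distortion unbounded. We show that greedy selection with refitting restores the factor $2+\varepsilon$ on an infinite log, provided that each underestimate is charged at most a fixed factor $C$. At a node with $k$ true influencers and activation probability $a$, it keeps $O(k\ln\ln(e/a)+Ck/\varepsilon^2)$ arcs.

**Keywords:** Social Networks, Influence, Sparsification, Lower Bounds

## 1. INTRODUCTION

A backbone of an influence network is useful to the extent that it describes the process behind the data. Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen [9] compute backbones in two steps. They fit an independent cascade model to a log of propagations, and then keep a given number of arcs so as to retain as much likelihood as possible. They give an exact algorithm for the second step, OPTIMALSPARSE, and a greedy one, SPINE.

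Real propagations do not advance in synchronous rounds, so their framework has a delay threshold $\Delta t$ that determines which parents may have influenced a node. All their experiments use $\Delta t=\infty$, which makes every earlier parent a possible influencer. They defer the study of this choice.

In this paper we ask how far *any* algorithm could improve on theirs, given the same view of the log. We compare the learned and the true probability that a node acts, given the parents to which it is exposed. The distortion combines two factors: how much the model underestimates the activations that occur, and how much it overestimates their total number.

We prove the following, for delays that are independent of the success of arcs.

- Every method that sees only the sets of possible and failed influencers suffers, on some network, distortion at least $2-4/(k+1)-\varepsilon$ at a node with $k$ true influencers. This holds for backbones of any size and with any probabilities (Section 4).
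- On an infinite log, the unpruned fit has distortion at most 2 at every node. No assumption is made on degrees, cycles or probabilities, and delays may be correlated with each other. The best worst-case distortion is therefore exactly 2 (Section 5.1).
- The pruning step of [9] can destroy this guarantee even when it is solved optimally. Greedy selection with refitting recovers it on an infinite log, up to $\varepsilon$ and for a capped form of distortion (Section 5.2).
- The guarantee does not extend to influence maximization. Even with unit delays and an infinite log, the fit can lose a factor linear in the size of the network (Section 6).

## 2. RELATED WORK

The independent cascade model was studied by Kempe et al. [7], and Saito et al. [12] estimated its parameters by EM. The bounds in [9] concern the optimization of the likelihood. They do not relate the optimizer to the network that generated the log. Lamprier et al. [8] also learn cascade models from partial orders of activations, and Goyal et al. [4] represent a trace by orienting social links in time order.

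With timestamps, recovery guarantees are known under assumptions on the network or the delays [1, 11]. Hoffmann and Caramanis [6] learn trees and bounded-degree graphs from noisy times or final states, for cascades with one uniformly random source. Non-identifiability from ordered infection times is the subject of a recent preprint [15]. Our question is quantitative: how close can one get when recovery is impossible? We know of no earlier constant-factor guarantee for the $\Delta t=\infty$ fit, nor of a matching lower bound.

Several of our tools are borrowed. Concavity of the likelihood after a change of variables appears in [11]. Bounding an expected ratio by first-order optimality is familiar from log-optimal portfolios [2]. The bias that comes from taking coarsened data at face value is studied in [5], and our construction is inspired by non-identifiability for competing risks [3, 14]. Section 5.2 uses greedy selection with refitting, as in [13], and the gap-reduction argument of [10].

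## 3. THE PROPAGATION MODEL

A social graph $(V,D)$ has a special node $\Omega$ with an arc to every other node. In each trace, every arc $e$ is *live* independently with probability $p(e)$. Arcs also receive positive finite delays. The delays may have any joint distribution, but are independent of which arcs are live.

The time $t(v)$ is the smallest total delay of a live path from $\Omega$ to $v$, and $v$ *acts* if $t(v)<\infty$. Traces are independent and identically distributed. Unit delays give the model of [9].

If $v$ acts, then $F^+(v)$ is the set of parents that acted strictly earlier, and $F^-(v)=\emptyset$. Otherwise $F^+(v)=\emptyset$, and $F^-(v)$ is the set of parents that acted. The *record* of a trace is the list of these pairs for all nodes. A method is *record-based* if its input is the social graph and the records. We allow it randomness, unlimited time, and even the exact distribution of a record, which we call an *infinite log*. With $\Delta t=\infty$, all the algorithms of [9] are record-based.

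**Likelihood.** Fix $v\ne\Omega$ and drop it from the notation. Let $A$ be the event that $v$ acts. We consider only nodes with $a=\Pr(A)>0$. Write $p_u=p(u,v)$. For a vector $q$ of probabilities on the arcs into $v$, let
$$q[S]=1-\prod_{u\in S}(1-q_u).$$
We use the functions
$$y(z)=-\ln(1-z),\qquad h(z)=z-(1-z)y(z)=\sum_{j\ge2}\frac{z^j}{j(j-1)},\qquad g(z)=\frac{h(z)}z,$$
with the convention $0\cdot\infty=0$. Note that $h(z)\ge z^2/2$ and $0\le g\le1$.

The log-likelihood of [9] is a sum over nodes. On an infinite log, the term of $v$ is
$$\ell(q)=\mathbb E\big[1_A\ln q[F^+]\big]-\mathbb E\big[1_{\bar A}\,y(q[F^-])\big].$$
On a finite log, averages replace expectations. The *fit* is any maximizer. The function $\ell$ is concave in the coordinates $y(q_u)$. Where it is finite, its partial derivatives in these coordinates are
$$\partial_u\ell(q)=\mathbb E\Big[1_{u\in F^+}\Big(\frac1{q[F^+]}-1\Big)\Big]-\Pr(u\in F^-).\tag{1}$$

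**Exposure.** The *exposure* $X$ is the set of parents of $v$ that would act if $v$ were deleted. In an acyclic graph it is simply the set of parents that act. Put $P=p[X]$.

Let $\mathcal G$ be the information consisting of all delays and the states of all arcs not entering $v$. It determines $X$. List $X$ as $u_1,u_2,\dots$ in the order in which these nodes act when $v$ is deleted, breaking ties by a fixed rule. Let $I$ be the first index for which $(u_I,v)$ is live, if there is one, and set $\sigma=\sum_{j\le I}p_{u_j}$.

**Lemma 1.**

*(i) $\Pr(A\mid\mathcal G)=P$. On $A$ we have $\{u_1,\dots,u_I\}\subseteq F^+\subseteq X$. Off $A$ we have $F^-=X$.*

*(ii) $\mathbb E[1_A\sigma\mid\mathcal G]=P-(1-P)\sum_{u\in X}p_u\ \ge\ h(P)$.*

*(iii) $\mathbb E[1_Af(\sigma)\mid\mathcal G]\le\int_0^\infty f$ for every nonincreasing $f\ge0$.*

*Proof.* Node $v$ acts exactly when an arc from $X$ to $v$ is live, and these arcs are independent of $\mathcal G$. Since delays are positive, $v$ then acts strictly after $u_1,\dots,u_I$. A shortest live path to a node earlier than $v$ avoids $v$. If $v$ does not act, deleting it changes nothing. This gives (i).

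Let $P_j=p[\{u_1,\dots,u_j\}]$, with $P_0=0$. Then
$$\Pr(I=j\mid\mathcal G)=P_j-P_{j-1}=p_{u_j}(1-P_{j-1}).$$
Hence $\mathbb E[1_A\sigma\mid\mathcal G]=\sum_jp_{u_j}(P-P_{j-1})=P-(1-P)\sum_jp_{u_j}$. As $\sum_jp_{u_j}\le y(P)$, we get (ii).

Finally, $\Pr(I=j\mid\mathcal G)\le p_{u_j}$, so the left side of (iii) is at most a lower Riemann sum of $f$. ∎

## 4. THE LIMIT ON ACCURACY

Given its exposure, $v$ acts with probability $P$, whereas a model $q$ predicts $Q=q[X]$. Arcs left out of a backbone have $q_u=0$. Define
$$\rho=\mathbb E\Big[\frac PQ\,\Big|\,A\Big]=\frac1a\,\mathbb E\Big[\frac{P^2}Q\Big],\qquad \omega=\frac{\mathbb E[Q]}a,$$
where $0/0=0$. Thus $\rho$ is the average factor by which an actual activation is underestimated, and $\omega$ is the ratio of predicted to actual activations. Both are needed, since inflating all predictions lowers $\rho$ and deflating them lowers $\omega$. The *distortion* is
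$$\kappa=\max(1,\rho)\cdot\max(1,\omega).$$
It controls the Pearson error per activation:
$$\frac1a\,\mathbb E\Big[\frac{(P-Q)^2}{Q}\Big]=\rho+\omega-2\le\kappa-1.$$
In particular, $\kappa=1$ if and only if $Q=P$ almost surely.

For $C\ge1$, the *capped distortion* $\kappa_C$ is obtained by replacing $\rho$ with $\rho_C=\mathbb E[\min(P/Q,C)\mid A]$. Clearly $\kappa_C\le\kappa$.

**Problem 1.** *Given the social graph and the records, find probabilities for the arcs into $v$ that minimize the distortion.*

**Lower bound.** We construct networks in which $v$ follows many chains of nodes, but is influenced by just one. That chain can stop for two reasons: it dies out, or it triggers $v$. We make the stopping position independent of the reason, so that the records cannot tell this chain from the others.

Fix an integer $k\ge1$ and $0<\varepsilon<1$. For $1\le i\le k$ let
$$\delta_i=\frac2{k-i+2},\qquad \pi_i=\delta_i\prod_{l<i}(1-\delta_l)=\frac{2(k-i+1)}{k(k+1)},\qquad \Lambda_i=\sum_{l\le i}\delta_l.$$
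Then $\pi$ is a probability distribution, and $\Lambda=\Lambda_k$ satisfies $1\le\Lambda\le2\ln(k+1)$. Set $a=\varepsilon/(16\Lambda)$ and $N=\lceil\Lambda^4/\varepsilon^3\rceil$.

The graph has nodes $\Omega$, $v$, and $c_{j,i}$ for $j\le N$, $i\le k$. Besides the arcs from $\Omega$, it has the chain arcs $(c_{j,i},c_{j,i+1})$, and arcs in both directions between $v$ and each $c_{j,i}$. For $\theta\in\{1,\dots,N\}$, *model $\theta$* has these nonzero probabilities:

- $p(\Omega,c_{j,1})=1$ and $p(v,c_{j,i})=1$, for all $j,i$;
- $p(c_{j,i},c_{j,i+1})=1-\delta_i$, for $j\ne\theta$;
- $p(c_{\theta,i},c_{\theta,i+1})=\dfrac{1-\delta_i}{1-a\delta_i}$ and $p(c_{\theta,i},v)=a\delta_i$.

Chain arcs have delay 3, the arc $(\Omega,c_{\theta,1})$ has delay $3k+1$, and all other arcs have delay 1.

Let $L_j$ be the number of nodes of chain $j$ that act before $v$. If $v$ does not act, $L_j$ counts all the nodes of that chain that act.

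**Lemma 2.** *In every model, $L_1,\dots,L_N$ and $1_A$ are independent, each $L_j$ has law $\pi$, and $\Pr(A)=a$. The distribution of the record does not depend on $\theta$.*

*Proof.* The chains $j\ne\theta$ run independently and stop before chain $\theta$ starts. Their lengths have law $\pi$.

Suppose chain $\theta$ reaches position $i$ before $v$ has acted. There are three outcomes.

- With probability $a\delta_i$, the arc to $v$ is live. Then $v$ acts one time unit later, and all remaining nodes act together one unit after that. This happens before the next chain arc can deliver.
- With probability $(1-a\delta_i)\frac{1-\delta_i}{1-a\delta_i}=1-\delta_i$, the chain advances without triggering $v$.
- With the remaining probability $(1-a)\delta_i$, the trace ends.

This also covers $i=k$, since $\delta_k=1$. Therefore $\Pr(L_\theta=i,A)=a\pi_i$ and $\Pr(L_\theta=i,\bar A)=(1-a)\pi_i$.

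The values $L_1,\dots,L_N,1_A$ determine who acts. They also determine the relative order of any two adjacent nodes, because different chains are not adjacent. So the record is a function of these values, and this function is the same for all $\theta$. ∎

The same records arise if all chains behave as in the case $j\neq\theta$ and $p(\Omega,v)=a$, with delay $3k+1$. They do not even reveal whether $v$ is influenced by anyone in the network.

**Lemma 3.** *Let $C\ge4\ln(k+1)$, and let $Q\in[0,1]$ be any function of the exposure. For all but at most $\varepsilon N$ values of $\theta$, its capped distortion in model $\theta$ satisfies*
$$\kappa_C\ge2-\frac4{k+1}-\varepsilon.$$

*Proof.* The exposure consists of $\Omega$ and a prefix of each chain. Identify it with the vector $M$ of prefix lengths. Let $\mathbb E_\theta$ denote expectation in model $\theta$, and $\mathbb E_\pi$ expectation when the $M_j$ are independent with law $\pi$. Off $A$ we have $M=L$, so Lemma 2 gives
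$$\mathbb E_\theta\,\phi(M)\ge(1-a)\,\mathbb E_\pi\,\phi(M)\qquad\text{for all }\phi\ge0.\tag2$$

In model $\theta$ we have $P=aR_\theta$, where $R_\theta=\sum_{i\le M_\theta}\delta_i\prod_{l<i}(1-a\delta_l)$. Consequently
$$(1-a\Lambda)\Lambda_{M_\theta}\le R_\theta\le\Lambda.$$
Put $T_i=\sum_{l\ge i}\pi_l$, so that $\delta_iT_i=\pi_i$. Then
$$\mathbb E_\pi\Lambda_{M_\theta}^2=\sum_i\delta_i^2T_i+2\sum_{i<l}\delta_i\delta_lT_l=\sum_i\delta_i\pi_i+2\sum_i\delta_i(T_i-\pi_i)=2-\sum_i\delta_i\pi_i.$$
Each $\delta_i\pi_i$ is at most $4/(k(k+1))$. Hence
$$m:=\mathbb E_\pi R_\theta^2\ \ge\ (1-a\Lambda)^2\Big(2-\frac4{k+1}\Big).$$

Now let $c=Q/a$, $\mu=\max(1,\mathbb E_\pi c)$ and $f=(2-c/\mu)_+$. These do not depend on $\theta$, and they satisfy $0\le f\le2$ and $\mathbb E_\pi f\ge1$. We have
$$\min(R_\theta/c,\,C)\ge R_\theta f/\mu,$$
because $1/c\ge(2-c/\mu)/\mu$ and $R_\theta f/\mu\le2\Lambda\le C$. By (2),
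$$\rho_C=\mathbb E_\theta\big[R_\theta\min(R_\theta/c,C)\big]\ge\frac{1-a}{\mu}\,\mathbb E_\pi[R_\theta^2f],\qquad \max(1,\omega)\ge(1-a)\mu.$$
Multiplying, $\kappa_C\ge(1-a)^2\,\mathbb E_\pi[R_\theta^2f]$.

Under $\mathbb E_\pi$, the variables $\xi_\theta=R_\theta^2-m$ are independent, with mean zero and variance at most $\Lambda^4/4$. The variance of $f$ is at most 1. Bessel's inequality gives
$$\sum_\theta\big(\mathbb E_\pi[\xi_\theta f]\big)^2\le\Lambda^4/4.$$
So $\mathbb E_\pi[\xi_\theta f]\ge-\varepsilon/2$ for all but at most $\Lambda^4/\varepsilon^2\le\varepsilon N$ values of $\theta$. Whenever this inequality holds,
$$\kappa_C\ge(1-a)^2\Big(m-\frac\varepsilon2\Big)\ge(1-a\Lambda)^4\Big(2-\frac4{k+1}\Big)-\frac\varepsilon2\ge2-\frac4{k+1}-8a\Lambda-\frac\varepsilon2.$$
Since $8a\Lambda=\varepsilon/2$, the claim follows. ∎

**Theorem 1.** *For every $k\ge1$ and $0<\varepsilon<1$ there is a social graph with a node $v$ for which the following holds. For every record-based method there is a model, with deterministic delays and $k$ positive arcs into $v$, on which the output satisfies*
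$$\kappa\ge\kappa_C\ge2-\frac4{k+1}-\varepsilon\qquad\text{for all }C\ge4\ln(k+1)$$
*at $v$, with probability at least $1-\varepsilon$. The log may be finite or infinite.*

*Proof.* Choose $\theta$ uniformly. By Lemma 2 the output is independent of $\theta$. By Lemma 3 with $C=4\ln(k+1)$, the bound holds with probability at least $1-\varepsilon$ on average over $\theta$, and hence for some $\theta$. Finally, $\kappa_C$ is nondecreasing in $C$. ∎

**A note on cycles and delays.** Some methods, including the fit, choose the arcs into $v$ from the pairs $(F^+(v),F^-(v))$ alone. For them the bound holds even on an acyclic graph with unit delays. Delete the arcs leaving $v$. Add a path of $k$ always-active nodes that are not parents of $v$, with arcs from its end to every chain head. In model $\theta$, start chain $\theta$ from the end of this path instead of from $\Omega$. If $c_{\theta,i}$ triggers $v$, then $c_{\theta,i+1}$ cannot act strictly before $v$. Thus the joint law of $X,F^+(v),F^-(v)$ is unchanged, and the same proof applies.

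## 5. ALGORITHMS

### 5.1 An optimal algorithm

We show that the unpruned fit meets the lower bound. The idea is as follows. When probabilities are small, the parent that triggers $v$ lies on average halfway through the exposure, measured by influence. All parents before it belong to $F^+$. So the likelihood sees about half of the true influence, whatever the delays.

The next lemma makes this precise for probabilities of any size.

**Lemma 4.** *Let $Q\in[0,1]$ be a function of the exposure, and let $Z$ be a random variable with $0<Z\le Q$ on $A$. Suppose that, for some $\gamma\ge1$,*
$$\mathbb E[1_A\,\sigma/Z]\le\gamma a,\tag3$$
$$\mathbb E[1_A\,g(Z)]+\mathbb E[1_{\bar A}\,y(Q)]\le\gamma a.\tag4$$
*Then the distortion of $Q$ is at most $2\gamma^2$.*

*Proof.* By Lemma 1(ii), the left side of (3) is at least $\mathbb E[h(P)/Q]\ge a\rho/2$. Hence $\rho\le2\gamma$.

We claim that
$$W:=\mathbb E\big[1_A(\sigma/Z+g(Z))\mid\mathcal G\big]+(1-P)\,y(Q)\ \ge\ \frac{P^2}{2Q}+Q.\tag5$$
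Given the claim, adding (3) and (4) yields $\rho/2+\omega\le2\gamma$. Then $\omega\le2\gamma$, and $\rho\omega\le2\gamma^2$ by the AM–GM inequality. Therefore $\kappa=\max(1,\rho,\omega,\rho\omega)\le2\gamma^2$.

It remains to prove (5). If $P=0$, it reads $y(Q)\ge Q$. If $P<Q=1$, its left side is infinite. Exclude these cases. Then $Q>0$, and on $A$ we have
$$\frac\sigma Z+g(Z)\ \ge\ \frac\sigma Q+g(Q)-\int_0^Q\Big(g'(z)-\frac\sigma{z^2}\Big)_+dz.$$
Direct differentiation gives $zg'(z)=y(z)/z-1\ge0$. By Lemma 1(iii),
$$\mathbb E\Big[1_A\Big(g'(z)-\frac\sigma{z^2}\Big)_+\,\Big|\,\mathcal G\Big]\le\frac{z^2g'(z)^2}2=\frac12\Big(\frac{y(z)}z-1\Big)^2.$$
The function $z-(1-z)y(z)^2/z$ vanishes at $0$ and has derivative $(y(z)/z-1)^2$. Writing $Y=y(Q)$ and using Lemma 1(ii), we obtain
$$W\ge\frac{h(P)}Q+Pg(Q)-\frac12\Big(Q-\frac{(1-Q)Y^2}Q\Big)+(1-P)Y.$$
For $P=Q=1$ the right side is $3/2$, as required.

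For $Q<1$, subtract the right side of (5) and multiply by $Q$. It suffices to show that
$$\Phi(P)=h(P)-\frac{P^2}2+Ph(Q)+(1-P)QY-\frac32Q^2+\frac12(1-Q)Y^2$$
is nonnegative. Since $h'=y$, we have
$$\Phi'(P)=(y(P)-P)-(Y-Q).$$
This is increasing in $P$ and vanishes at $P=Q$. Hence
$$\Phi(P)\ge\Phi(Q)=(1-Q)\Big(Q-Y+\frac{Y^2}2\Big)\ge0,$$
because $Q=1-e^{-Y}\ge Y-Y^2/2$. ∎

Call a log *$\gamma$-typical at $v$* if the frequency of every value of $(F^+,F^-)$ is within a factor $\sqrt\gamma$ of its probability. An infinite log is 1-typical. For every $\gamma>1$, a growing log is almost surely $\gamma$-typical from some point on, by the law of large numbers.

**Theorem 2.** *In every model of Section 3, every fit to a log that is $\gamma$-typical at $v$ has distortion at most $2\gamma^2$ at $v$.*

*Proof.* Let $q$ be a fit, $Q=q[X]$ and $Z=q[F^+]$. The likelihood of $q$ is finite, since that of the vector $(1/2,\dots,1/2)$ is. Thus $0<Z\le Q$ on $A$, and $Q<1$ off $A$, almost surely.

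Replacing $1-q_u$ by $(1-q_u)e^{-s}$, for $s\ge0$, cannot improve the likelihood. So the empirical version of (1) is at most zero. Both of its terms are averages of nonnegative functions of $(F^+,F^-)$. Typicality therefore gives
$$\mathbb E[1_{u\in F^+}(1/Z-1)]\le\gamma\Pr(u\in F^-).$$
Multiply by $p_u$ and sum over $u$. By Lemma 1(i) and (ii),
$$\mathbb E[1_A\sigma(1/Z-1)]\le\gamma\,\mathbb E\Big[(1-P)\sum_{u\in X}p_u\Big]=\gamma\big(a-\mathbb E[1_A\sigma]\big).\tag6$$
This implies (3).

Next replace every $1-q_u$ by $(1-q_u)^s$, for $s>0$. The derivative of the likelihood vanishes at $s=1$. For empirical averages, this says
$$\mathbb E[1_{\bar A}\,y(Q)]=\mathbb E[1_A(1-g(Z))].\tag7$$
For true expectations, the left side is thus at most $\gamma$ times the right side. This implies (4), and Lemma 4 applies. ∎

Theorems 1 and 2 together settle Problem 1 in the worst case.

**Corollary 1.** *On infinite logs, the smallest distortion that a record-based method can guarantee at every node of every model of Section 3 is exactly 2.*

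### 5.2 A greedy algorithm with refitting

The backbones of [9] inherit their probabilities from the fit. This alone can rule out any constant distortion, even at a node with two true influencers.

**Lemma 5.** *For every $d\ge4$ there is a model in which $v$ has $d+3$ parents, only two of which influence it, with the following property. On the infinite log the fit at $v$ is unique, and every subnetwork of it with $K\ge1$ arcs into $v$ has*
$$\kappa\ge\frac{3d}{8K},\qquad \kappa_C\ge\min\Big(C,\frac{3d}{8K}\Big).$$

*Proof.* The parents of $v$ are $\Omega$, $u_1,u_2$ and $z_1,\dots,z_d$. A further node $w$ has arcs of probability 1 to all $u_j$ and $z_i$. Let $p(\Omega,w)=p(u_1,v)=p(u_2,v)=1/2$, and let all other probabilities be zero. One uniformly chosen arc $(w,z_i)$ has delay 5. One independently and uniformly chosen arc $(w,u_j)$ has delay 3. All other delays are 1.

If $w$ acts, then $v$ acts at time 3 with probability $1/2$ and at time 5 with probability $1/4$. The late $u_j$ acts at time 4 and the late $z_i$ at time 6. This gives:

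| Parent | Probability of being in $F^+$ | Probability of being in $F^-$ |
|---|---|---|
| $z_i$ | $3(d-1)/(8d)$ | $1/8$ |
| $u_j$ | $1/4$ | $1/8$ |
| $\Omega$ | $3/8$ | $5/8$ |

Give $\Omega,u_1,u_2$ probability zero. Give all $z_i$ the common probability $q^*$ for which $Z=1-(1-q^*)^{d-1}$ satisfies $1/Z-1=d/(3(d-1))$. By (1), the derivative is zero for each $z_i$ and strictly negative for the other three parents.

By concavity this vector is a fit, and every fit vanishes on those three parents. On the remaining coordinates $\ell$ is strictly concave, since the $d$ leave-one-out sums of a vector determine it. So the fit is unique.

As $Z<3/4$, we have $q^*\le\ln4/(d-1)\le2/d$. On $A$ we have $P=3/4$, while any $K$ arcs give $Q\le2K/d$. ∎

The remedy is to refit after each selection. Let $\ell^*(S)$ be the maximum of $\ell$ over vectors supported on $S$. Computing it is a concave program.

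**Algorithm 1** GREEDYREFIT($\lambda$)

1. $S:=\{\Omega\}$
2. **while** some parent $u$ has $\ell^*(S\cup\{u\})-\ell^*(S)>\lambda$ **do**
3. &emsp; add to $S$ a parent with the largest such gain
4. **return** a maximizer $q$ of $\ell$ among vectors supported on $S$

**Theorem 3.** *Suppose at most $k$ arcs into $v$ have positive true probability. Let $1\le C<\infty$, $0<\varepsilon\le1$ and $\lambda=\varepsilon^2a/(2Ck)$. On an infinite log, GREEDYREFIT keeps at most*
$$2+k\ln\ln(e/a)+6Ck/\varepsilon^2$$
*arcs into $v$, and its output has $\kappa_C\le2(1+\varepsilon)^3$.*

*Proof.* The rescaling that led to (7) preserves supports. So (7) holds for the maximizer on every set $S$.

*Distortion.* Let $q$ be the output, $Z=q[F^+]$, $Q=q[X]$ and $\eta=\varepsilon/(2C)\le1/2$. We apply Lemma 4 to
$$Z'=Z+\eta P(1-Z),\qquad Q'=Q+\eta P(1-Q),$$
which satisfy $0<Z'\le Q'$ on $A$.

Take a parent with $p_u>0$, and increase $y(q_u)$ by $y(\eta p_u)\ge\eta p_u$. By the stopping rule, $\ell$ gains at most $\lambda$. By concavity, the derivative (1) at the new point is at most $\lambda/(\eta p_u)$. When $u\in F^+$, the new value of $Z$ is $Z+\eta p_u(1-Z)\le Z'$, since $p_u\le P$. Hence
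$$\mathbb E[1_{u\in F^+}(1/Z'-1)]\le\Pr(u\in F^-)+\frac\lambda{\eta p_u}.$$
Multiplying by $p_u$ and summing as in (6), we get
$$\mathbb E[1_A\sigma/Z']\le a+k\lambda/\eta=(1+\varepsilon)a.$$

By (7), the left side of (4) equals $a$ for the pair $(Z,Q)$. Passing to $(Z',Q')$ adds $y(\eta P)\le2\eta P$ to both $y(Z)$ and $y(Q)$. Moreover,
$$\frac{dg}{dy}=(1-z)g'(z)=(1-z)\sum_{j\ge0}\frac{z^j}{j+2}\le\frac12.$$
So the left side of (4) grows by at most $2\eta a\le\varepsilon a$.

Lemma 4 now shows that $Q'$ has distortion at most $2(1+\varepsilon)^2$. Since $Q\le Q'\le Q+\eta P$, we have $\mathbb E Q\le\mathbb EQ'$ and $\min(P/Q,C)\le(1+\eta C)P/Q'$. The bound on $\kappa_C$ follows.

*Size.* Let $\ell^\circ=\mathbb E[P\ln P+(1-P)\ln(1-P)]\le0$. By Lemma 1(i), every $q$ satisfies
$$\ell(q)\le\mathbb E[P\ln Q+(1-P)\ln(1-Q)]\le\ell^\circ.$$
For the true probabilities, with $P_j$ as in the proof of Lemma 1,
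$$\mathbb E\big[1_A\ln p[F^+]\mid\mathcal G\big]\ge\sum_j(P_j-P_{j-1})\ln P_j\ge\int_0^P\ln z\,dz=P\ln P-P.$$
Thus $\ell(p)\ge\ell^\circ-a$.

Let $q$ be the maximizer at some step, and define $r$ by $1-r_u=(1-q_u)(1-p_u)$. Since $r\ge p$ and (7) holds,
$$\ell(r)\ge\ell(p)-\mathbb E[1_{\bar A}\,y(Q)]\ge\ell^\circ-2a.$$
The vectors $q$ and $r$ differ in at most $k$ coordinates. Changing coordinate $u$ alone gains
$$\mathbb E\big[1_{u\in F^+}\ln(1+p_u(1/Z-1))\big]-y(p_u)\Pr(u\in F^-).$$
This gain can only decrease if other coordinates are raised first. So, while $\Gamma=\ell^\circ-2a-\ell(q)$ is positive, the best addition gains at least $\Gamma/k$.

Initially $\ell(q)=a\ln a+(1-a)\ln(1-a)$, so $\Gamma\le a\ln(e/a)$. After $\lceil k\ln\ln(e/a)\rceil$ additions we have $\Gamma\le a$. From then on $\ell$ can grow by at most $3a$, so there are at most $3a/\lambda=6Ck/\varepsilon^2$ further additions. Counting $\Omega$ gives the bound. ∎

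For large caps, the factor in Theorem 3 is nearly optimal. Taking $k=\lfloor e^{C/4}\rfloor-1$ in Theorem 1 shows that the best guarantee on $\kappa_C$ is at least $2-O(e^{-C/4})$, for record-based methods with any number of arcs.

## 6. APPLICATION: INFLUENCE MAXIMIZATION

In [9], backbones are also used to choose seeds. The *spread* of a seed is the expected number of nodes reachable from it by live arcs. Our guarantees concern naturally occurring exposures, and they do not transfer to this task.

**Theorem 4.** *For every $n\ge1$ and $0<b<1$ there is an acyclic model with $n+4$ nodes and unit delays for which the following holds on the infinite log. In every subnetwork of the fit with finite log-likelihood, the best seed other than $\Omega$ has true spread 2. Another such seed has true spread $1+bn$.*

*Proof.* The nodes are $\Omega,u,w,w',v_1,\dots,v_n$. Besides the arcs from $\Omega$, there are arcs $(u,v_i)$ and $(w,w')$. Set $p(w,w')=1$ and $p(\Omega,w')=0$. Every other arc has probability $b$.

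At $v_i$ we have $a=b+(1-b)b^2>b$, and
$$\Pr(u\in F^+)=b^2(1-b),\qquad \Pr(u\in F^-)=b(1-b)^2.$$
At the point $q_\Omega=a$, $q_u=0$, equation (1) gives $\partial_\Omega\ell=0$ and $\partial_u\ell=b(1-b)(b/a-1)<0$. By concavity, the fit assigns probability zero to every arc $(u,v_i)$.

At $w'$ the fit equals the truth, which is the only vector with $\ell=0$. A subnetwork with finite log-likelihood must therefore keep $(w,w')$. In it, $w$ has spread 2 and every other node except $\Omega$ has spread 1. The true spreads of $w$ and $u$ are 2 and $1+bn$. ∎

In particular, the fit with $\Delta t=\infty$ is inconsistent even when the traces come from the discrete-time model of [9].

## 7. CONCLUSIONS AND FUTURE WORK

When a log is reduced to its possible and failed influencers, and delays are unknown but independent of arc outcomes, the optimal worst-case distortion at a node is 2. The estimation step of [9] attains this value in the limit of a long log, so a better worst-case guarantee requires more timing information or more assumptions. The pruning step, in contrast, can be improved by an unbounded factor through refitting.

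Three questions remain open:

- Can the cap in Theorem 3 be removed at a similar backbone size?
- How many traces are needed? Theorem 2 gives convergence, but no polynomial bound.
- What is the optimal distortion with full timestamps and correlated delays? Timestamps would reveal the influential chain in our construction, so Theorem 1 does not apply to them.

## 8. REFERENCES

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In *KDD*, 2013.

[2] R. M. Bell and T. M. Cover. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2), 1980.

[3] D. R. Cox. The analysis of exponentially distributed life-times with two types of failure. *Journal of the Royal Statistical Society B*, 21(2), 1959.

[4] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan. A data-based approach to social influence maximization. *PVLDB*, 5(1), 2011.

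[5] D. F. Heitjan and D. B. Rubin. Ignorability and coarse data. *Annals of Statistics*, 19(4), 1991.

[6] J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

[7] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[8] S. Lamprier, S. Bourigault, and P. Gallinari. Influence learning for cascade diffusion models: focus on partial orders of infections. *Social Network Analysis and Mining*, 6:93, 2016.

[9] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, and A. Ukkonen. Sparsification of influence networks. In *KDD*, 2011.

[10] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[11] P. Netrapalli and S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.

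[12] K. Saito, R. Nakano, and M. Kimura. Prediction of information diffusion probabilities for independent cascade model. In *KES*, 2008.

[13] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

[14] A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72(1), 1975.

[15] Non-identifiability of a contact graph from ordered infection times. Preprint, arXiv:2612.22458, 2026.
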